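# A short proof for the three-layered sorting perceptron of Zwietering, Aarts and Wessels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels formulated the sorting of $n$ real numbers as the minimization of a linear cost over permutations, with a preference measure that settles ties. Both functions are built from strictly increasing sequences. They showed that an explicit three-layered perceptron with $\frac12 n(5n-1)$ units solves this problem. We give a short, self-contained proof of their theorem, for the same network and all real inputs, equal entries included. The proof consists of one exchange and one count. It does not need their assumption that the preference measure is injective, and their description of the classifying subsets follows as a corollary.

*Key words:* multi-layered perceptrons, sorting, exchange argument, combinatorial optimization

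## 1 Introduction

A perceptron can solve a combinatorial optimization problem with linear costs by comparing all feasible solutions, but the resulting network is usually very large. For sorting, Zwietering, Aarts & Wessels [10] reduced such a network from $O((n!)^2)$ to $O(n^2)$ units. Their main result, Theorem 4 of [10], states that the small network still returns the most preferred permutation of minimal cost. Most of their proof goes into showing that a permutation which beats its $n-1$ neighbours beats all other permutations, and into translating this criterion into ranks.

We argue in the opposite direction. An optimal permutation exists, because there are finitely many permutations. We take any such permutation and evaluate the network in terms of it. The first layer tells which of two indices it places first, the second layer counts predecessors, and the third layer returns its matrix. A network has only one output for a given input, so the optimal permutation is unique. At no point do we have to prove that some candidate is optimal.

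Both ingredients are classical. The exchange is the one behind the rearrangement inequality; see Hardy, Littlewood & Pólya [3, Section 10.2]. The count is that of enumeration sorting; see Knuth [4, Section 5.2], Muller & Preparata [5] and Preparata [6]. It is also the final calculation in [10]. Our contribution is to join these two steps directly, so that all intermediate results of [10] can be omitted.

Section 2 states the problem. Section 3.1 contains the exchange, and Section 3.2 contains the count and two corollaries. Section 4 compares the proof with earlier arguments, and Section 5 closes with remarks on the hypotheses.

## 2 Reformulation and first results

Fix $n\ge 1$ and let $F$ be the set of permutations of $\{1,\dots,n\}$. For $\pi\in F$, the index placed at position $i$ is $\pi(i)$. As in Theorem 4 of [10], let $\{\nu_i\}$, $\{\xi_i\}$ and $\{\eta_i\}$ be strictly increasing sequences of $n$ real numbers. The cost of $\pi$ at an instance $x\in\mathbb R^n$ and the preference of $\pi$ are

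$$
c(\pi;x)=-\sum_{i=1}^n\nu_i\,x_{\pi(i)},\qquad p(\pi)=\sum_{i=1}^n\xi_i\,\eta_{\pi(i)}. \tag{1}
$$

We say that $\pi$ *beats* $\pi'$ at $x$ if $c(\pi;x)<c(\pi';x)$, or if the costs are equal and $p(\pi)>p(\pi')$. The classification problem $(\Omega,\Gamma)$ of [10] has $\Omega=\mathbb R^n$ and $\Gamma=\{\Omega_\pi\mid\pi\in F\}$, where

$$
\Omega_\pi=\{x\mid \pi\text{ beats every }\pi'\in F\setminus\{\pi\}\text{ at }x\}. \tag{2}
$$

Write $1_A$ for the truth value, 0 or 1, of a statement $A$. A permutation $\pi$ is represented by the matrix $y(\pi)$ with entries $y_{ij}(\pi)=1_{\pi(i)=j}$. A function $f:\mathbb R^n\to\{0,1\}^{n\times n}$ *solves* $(\Omega,\Gamma)$ if, for all $x$ and $\pi$,

$$
f(x)=y(\pi)\iff x\in\Omega_\pi .
$$

Each unit of a perceptron applies the response function $\Theta(\lambda)=1_{\lambda\ge0}$ to an affine function of the preceding layer.

**Definition 1** A permutation is *optimal* for $x$ if it has minimal cost at $x$ and, among the permutations of minimal cost, has maximal preference.

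Since $F$ is finite, every $x$ has at least one optimal permutation. Moreover, (2) says exactly that

$$
x\in\Omega_\pi\iff\pi\text{ is the only optimal permutation for }x. \tag{3}
$$

## 3 Main Results

Given $\pi\in F$, we write $r_j=\pi^{-1}(j)$ for the position of index $j$. We express the output of each layer in terms of the positions in an optimal permutation.

### 3.1 The First Hidden Layer

Let $\pi'$ arise from $\pi$ by exchanging the positions of two indices $k$ and $l$. Only two terms of each sum in (1) change, and therefore

$$
c(\pi';x)-c(\pi;x)=(\nu_{r_l}-\nu_{r_k})(x_l-x_k), \tag{4}
$$

$$
p(\pi')-p(\pi)=(\xi_{r_k}-\xi_{r_l})(\eta_l-\eta_k). \tag{5}
$$

**Lemma 1** *If $\pi$ is optimal for $x$ and $k<l$, then $\Theta(x_l-x_k)=1_{r_k<r_l}$.*

**Proof**
By optimality, (4) is nonnegative. If $r_k<r_l$, this gives $x_l\ge x_k$. If $r_k>r_l$, then (5) is positive, so optimality forces (4) to be positive, which gives $x_l<x_k$. $\square$

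### 3.2 The Second Hidden Layer And The Output

The next statement is Theorem 4 of [10]. The network is the one in formula (19) there, with the sums over indicators evaluated.

**Theorem 1** *Let $\{\nu_i\}$, $\{\xi_i\}$ and $\{\eta_i\}$ be strictly increasing. Define the three-layered perceptron $f:\mathbb R^n\to\{0,1\}^{n\times n}$ by*

$$
\begin{aligned}
w_{kl}&=\Theta(x_l-x_k), &&1\le k<l\le n,\\
v_{ij}&=\Theta\Big(\sum_{k<j}w_{kj}-\sum_{l>j}w_{jl}+n+1-i-j\Big), &&1\le i,j\le n,\\
f_{ij}(x)&=\Theta(v_{ij}-v_{i+1,j}-1), &&1\le i,j\le n,
\end{aligned} \tag{6}
$$

*where $v_{n+1,j}$ stands for $0$. Then the sets $\Omega_\pi$ partition $\mathbb R^n$, and $f$ solves $(\Omega,\Gamma)$.*

**Proof**
Let $x\in\mathbb R^n$ and let $\pi$ be any optimal permutation for $x$. By Lemma 1 we have $w_{kl}=1_{r_k<r_l}$. The argument of $\Theta$ in $v_{ij}$ is therefore

$$
\sum_{k<j}w_{kj}+\sum_{l>j}(1-w_{jl})+1-i=|\{k\mid r_k<r_j\}|+1-i=r_j-i .
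$$

Hence $v_{ij}=1_{r_j\ge i}$, which also holds for $i=n+1$. It follows that $v_{ij}-v_{i+1,j}=1_{r_j=i}=1_{\pi(i)=j}$, and so $f(x)=y(\pi)$.

Thus every optimal permutation has the matrix $f(x)$. Consequently there is exactly one optimal permutation, and both assertions follow from (3). $\square$

The layers have $\frac12n(n-1)$, $n^2$ and $n^2$ units, which makes $\frac12n(5n-1)$ in total.

For an example with a tie, take $n=3$, $\nu_i=\xi_i=\eta_i=i$ and $x=(5,2,5)$. The minimal cost $-27$ is attained by $(2,1,3)$ and $(2,3,1)$, whose preferences are 13 and 11. The first layer gives $(w_{12},w_{13},w_{23})=(0,1,1)$. The arguments in the second layer are $2-i$, $1-i$ and $3-i$ for $j=1,2,3$. The output is the matrix of $(2,1,3)$, as required.

The proof of the main theorem is now complete. We add two consequences, to show that nothing is lost by the shorter route. The first covers the other directions of monotonicity, which [10] leaves to the reader.

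**Definition 2** For strictly monotone $\{\nu_i\}$, $\{\xi_i\}$ and $\{\eta_i\}$, put $\varepsilon=1$ if $\{\nu_i\}$ increases, and $\varepsilon=-1$ otherwise. Put $\delta=1$ if $\{\xi_i\}$ and $\{\eta_i\}$ have the same direction, and $\delta=-1$ otherwise.

**Corollary 1** *Let the three sequences be strictly monotone. In (6), take $w_{kl}=\Theta(\varepsilon\delta(x_l-x_k))$. If $\delta=-1$, also replace every $w_{kl}$ in the second layer by $1-w_{kl}$. Then the conclusions of Theorem 1 hold for this network, which has the same size.*

**Proof**
Replacing $(\nu,x)$ by $(-\nu,-x)$, or $(\xi,\eta)$ by $(-\xi,-\eta)$, changes neither (1) nor the values $w_{kl}$. We may therefore assume that $\{\nu_i\}$ and $\{\xi_i\}$ increase. The case $\delta=1$ is then Theorem 1.

Let $\delta=-1$, let $\pi$ be optimal and let $k<l$. If $r_k>r_l$, the nonnegativity of (4) gives $x_k\ge x_l$. If $r_k<r_l$, then (5) is positive, hence so is (4), and $x_k<x_l$. Thus $1-w_{kl}=1_{r_k<r_l}$, and the rest of the proof of Theorem 1 applies. $\square$

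The second consequence contains Theorem 2 and Corollary 1 of [10]. Let $\Omega'_\pi$ be the set of those $x$ at which $\pi$ beats the $n-1$ permutations obtained from it by exchanging two adjacent entries.

**Corollary 2** *Let the three sequences be strictly monotone and let $\pi\in F$. Then $\Omega_\pi=\Omega'_\pi$. This set consists of the $x$ for which the pairs $(\varepsilon x_{\pi(i)},\delta\pi(i))$, $i=1,\dots,n$, increase strictly in the lexicographic order.*

**Proof**
Formulas (4) and (5) with $k=\pi(i)$ and $l=\pi(i+1)$ give the stated description for $\Omega'_\pi$. The $n$ distinct pairs $(\varepsilon x_j,\delta j)$ have only one increasing arrangement, so the sets $\Omega'_\pi$ are disjoint. Clearly $\Omega_\pi\subseteq\Omega'_\pi$, and the sets $\Omega_\pi$ cover $\mathbb R^n$ by Corollary 1. Hence every inclusion is an equality. $\square$

## 4 Discussion

The proof in [10] has the following steps, numbered as in the memorandum:

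- a summation-by-parts identity that expands the difference between any two permutations in adjacent exchanges (Lemma 1);
- an analysis of the signs and zeros of its coefficients (Lemma 2);
- two applications of this expansion, to $c$ and to $p$, which lead from local to global optimality (Theorem 2 and Corollary 1);
- a description, by two inclusions, of $\bigcup_{\pi(i)=j}\Omega_\pi$ in terms of a rank function (Lemma 3);
- the evaluation of the layers (Theorem 4).

Our proof keeps the last step and replaces the other four by the three sentences that prove our Lemma 1.

One can also shorten [10] with textbook results. The rearrangement inequality with its equality case identifies the permutations of minimal cost as those that sort $x$. A second application, within each block of equal entries, shows that $p$ selects the stable sorting. One then checks that comparison counting yields the positions in the stable sorting, and evaluates the layers.

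The present proof is shorter than this route too. The usual proof of the rearrangement inequality already contains the exchange (4), and that exchange is all we take from it. We need neither the converse statement that sorted permutations are optimal, nor a division into blocks, nor a prior construction of the stable sorting. We also need not check that the counts form a permutation, since they are the positions in a permutation from the start.

The general pattern of taking an optimum and testing it against an exchange is well known, for instance from scheduling; see Smith [8]. So is the use of a secondary extremal choice to handle ties. Here the preference measure supplies that choice, and the network supplies uniqueness.

Other sorting perceptrons were given by Chen & Hsieh [1], by Siu & Bruck [7] for numbers in binary notation, and in the companion papers [9, 11]. Recently, Dutta, Safran & Valiant [2, Proposition B.1] used comparison counting in a ReLU network that sorts a restricted set of inputs. We claim no novelty for the fact that comparison counting sorts. The simplification concerns the full statement of [10], in which the required output is defined by $c$ and $p$. We know of no other published proof of that statement, although we have consulted [9, 11] and the journal version of [10] only in abstract.

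## 5 Concluding Remarks

In [10] the preference measure is assumed to be injective on $F$, and this is used at the end of the proof of Theorem 2 there. Strict monotonicity does not imply it: for $\xi_i=\eta_i=i$, the permutations $(2,1,3)$ and $(1,3,2)$ both have preference 13. Theorem 1 and Corollary 1 show that the assumption can be dropped. For strictly monotone sequences, the maximum of $p$ over the permutations of minimal cost is always attained exactly once.

Like Theorem 4 of [10], Theorem 1 asserts that a particular network is correct, and gives no lower bound on its size or depth. For the necessity of three layers, see Zwietering, Aarts & Wessels [11].

## References

[1] W.-T. Chen and K.-R. Hsieh, A neural sorting network with O(1) time complexity, *Proc. International Joint Conference on Neural Networks*, 1990.

[2] A. Dutta, I. Safran and P. Valiant, The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network, arXiv:2602.07219, 2026.

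[3] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[4] D.E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Addison-Wesley, 1973.

[5] D.E. Muller and F.P. Preparata, Bounds to complexities of networks for sorting and for switching, *Journal of the ACM* 22 (1975), 195–201.

[6] F.P. Preparata, New parallel-sorting schemes, *IEEE Transactions on Computers* C-27 (1978), 669–673.

[7] K.-Y. Siu and J. Bruck, Neural computation of arithmetic functions, *Proceedings of the IEEE* 78 (1990), 1669–1675.

[8] W.E. Smith, Various optimizers for single-stage production, *Naval Research Logistics Quarterly* 3 (1956), 59–66.

[9] P.J. Zwietering, E.H.L. Aarts and J. Wessels, Sorting with a neural net, Memorandum COSOR 91-10, Eindhoven University of Technology, 1991.

[10] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The construction of minimal multi-layered perceptrons: a case study for sorting, Memorandum COSOR 92-14, Eindhoven University of Technology, 1992. Journal version: *Neurocomputing* 5 (1993), 197–210.

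[11] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The minimal number of layers of a perceptron that sorts, *Journal of Parallel and Distributed Computing* 20 (1994), 380–387.
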